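# Maximum stable sets and the rank-$r$ Lovász problem: from measurable sets to finite graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burer, Monteiro and Zhang proved that the Lovász semidefinite program returns the stability number $\alpha(G)$ when its matrix variable has rank at most two, and that this fails at rank three. We study the worst ratio $\kappa_r$ between the rank-$r$ value and $\alpha(G)$. Our main theorem holds for every $r\ge3$: each probability measure on the lines of $\mathbb R^r$ or $\mathbb C^r$ is a limit of finite configurations whose stability ratios tend to the supremum of the measures of sets without orthogonal pairs. It follows that rounding rules which never inspect the edges come arbitrarily close to the best possible guarantee. Combined with the recent proofs of the double cap conjecture, the theorem gives the exact supremum of the fractional chromatic numbers of finite orthogonality graphs, which is $2+\sqrt2$ in $\mathbb R^3$ and $2^{r-1}$ in $\mathbb C^r$. It then also determines $\kappa_r$ within a factor of two. In the real case $\kappa_r$ has order $2^{r/2}/\sqrt r$.

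**Key words.** maximum stable set – Lovász theta number – rank constraint – rounding – orthogonality graph – fractional chromatic number

## 1. Introduction

Throughout, $G=(V,E)$ is a finite simple graph with $V=\{1,\dots,n\}$. A set of vertices is stable if it spans no edge, and $\alpha(G)$ is the largest size of such a set. Lovász [16] bounded $\alpha(G)$ from above by

$$\vartheta(G)=\max\{e^TXe:\ \operatorname{trace}(X)=1,\ X_{ij}=0\ \ \forall\,(i,j)\in E,\ X\succeq0\},\tag{1}$$

where $e$ is the all-ones vector.

Large instances of (1) are often attacked by limiting the rank of $X$. Let $\alpha_r(G)$ be the optimal value when the rank is at most $r$. Burer, Monteiro and Zhang [3] proved that $\alpha_1(G)=\alpha_2(G)=\alpha(G)$, and they converted each feasible point of rank two into a stable set at least as large as its objective value. They asked whether this extends to higher ranks, and showed with the pentagon that it does not. The loss at rank $r$ is measured by

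$$\kappa_r\equiv\sup_G\ \alpha_r(G)/\alpha(G).$$

How large is $\kappa_r$, and how should a point of rank $r$ be rounded?

The umbrella of [16] gives $\kappa_3\ge\sqrt5/2$. The polynomial method of Frankl and Wilson [9] shows that $\kappa_r$ grows exponentially. Raigorodskii's version [19] gives the base $2/\sqrt3$, and [1] contains recent refinements of the method. The complex analogue of $\alpha_r$ serves as a dimension witness in quantum theory [20]. The distance between low-rank stationary points and $\vartheta(G)$ is studied in [15].

A feasible point of rank $r$ assigns vectors of $\mathbb R^r$ to the vertices, with orthogonal vectors on adjacent vertices. Any set of directions without an orthogonal pair therefore selects a stable set. Witsenhausen [22] asked for the supremum $m_r$ of the measures of such sets, and Kalai [13] conjectured that two opposite caps of radius $\pi/4$ are optimal. After a series of numerical bounds (see [2, 5]), the conjecture was proved in the preprint [12], and its complex version in the preprint [17].

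These results concern measurable sets, and by themselves they give no lower bound on $\kappa_r$. For Max-Cut, a fine discretization of the sphere yields worst-case graphs [8]. Here the constraints are equations, and a fine net need not contain a single orthogonal pair. Nor is it enough to have many such pairs: the rational points of the unit sphere in $\mathbb R^3$ are dense, but their orthogonality graph is 3-colorable [10], whereas $m_3<0.3$. For unit distances in Euclidean space, Davies [6] has recently carried measurable density bounds over to arbitrary colorings. We know of no earlier counterpart for orthogonality.

We prove the following for every $r\ge3$, over both $\mathbb R$ and $\mathbb C$.

(i) For every probability measure on directions, finite graphs defined by exact orthogonality approach the measurable optimum (Theorem 1).

(ii) The number $\kappa_r$ equals the infimum of the ratios of rounding rules that use only the directions of the vectors. Each such rule tolerates a fixed relative violation of the edge constraints, whatever the size of the graph (Theorem 2).

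(iii) The fractional chromatic numbers of finite orthogonality graphs have supremum exactly $1/m_r$, and $\kappa_r\ge1/(rm_r)$ (Theorem 3). With the value of $m_r$ from [12, 17], this lower bound is within a factor of two of an elementary upper bound (Corollary 1).

The three theorems do not depend on [12, 17]. We do not find a closed form for $\kappa_r$, and we give no bound on the sizes of the graphs.

Our graphs consist of vectors of cyclotomic integers, taken at several scales. The ring is chosen to have no proper ideal of small norm, so that congruences are of little use to a stable set. The price is that a stable set can exploit the Galois conjugates of the configuration. We show that this does not help, by adapting an argument of Zhang [23] and Zhu [24] on direct products of graphs.

Section 2 sets up the rank-$r$ problem and treats products. Section 3 constructs the graphs, and Section 4 derives the consequences for $\kappa_r$. Section 5 lists open questions. One estimate needs a separate proof when $r=3$, which is given in Appendix A.

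## 2. The rank-$r$ problem

Fix $r\ge3$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. We suppress the dependence on $\mathbb F$ in the notation. Writing $X$ as the Gram matrix of $z^1,\dots,z^n\in\mathbb F^r$ gives

$$\alpha_r(G)=\max\Big\{f(z)\equiv\Big\|\sum_iz^i\Big\|^2:\ \sum_i\|z^i\|^2=1,\ z^i\perp z^j\ \ \forall\,(i,j)\in E\Big\}.\tag{2}$$

Let $\mathbb P$ be the space of lines through the origin of $\mathbb F^r$, represented by unit vectors, and let $\sigma$ be its uniform probability measure. A *configuration* is a list $u^1,\dots,u^n\in\mathbb P$, with repetitions allowed. Its *distribution* gives mass $1/n$ to each entry. Its *orthogonality graph* joins $i$ and $j$ when $u^i\perp u^j$.

The first lemma is a standard computation from [16].

**Lemma 1.** *The following statements hold:*

*a) if $\sum_i\|z^i\|^2=1$, if $\sum_iz^i$ is a multiple of the unit vector $c$, and if $u^i=z^i/\|z^i\|$ for $z^i\ne0$, then $f(z)\le\sum_{z^i\neq0}|\langle u^i,c\rangle|^2$;*

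*b) the orthogonality graph $G$ of a configuration satisfies $\alpha_r(G)\ge\sum_i|\langle u^i,c\rangle|^2$ for every unit vector $c$.*

*Proof.* (a): We have $f(z)^{1/2}\le\sum_i\|z^i\|\,|\langle u^i,c\rangle|$. Apply the Cauchy–Schwarz inequality.

(b): Let $t$ be the sum, which we may assume positive. Let $z^i$ be $t^{-1/2}$ times the projection of $c$ on $u^i$. Then $z$ is feasible and $\langle\sum_iz^i,c\rangle=t^{1/2}$. □

### 2.1. Measurable stable sets

Call two points of $\mathbb P^s$ *adjacent* if they are orthogonal in every coordinate, and call a set *stable* if it contains no adjacent pair. For a finite Borel measure $\mu$ on $\mathbb P^s$, put

$$\alpha(\mu)\equiv\sup\{\mu(A):A\text{ is Borel and stable}\},\qquad m_r\equiv\alpha(\sigma).$$

By regularity, compact sets $A$ suffice. If $\mu$ is the distribution of a configuration with orthogonality graph $G$, then $\alpha(\mu)=\alpha(G)/n$.

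Let $\Gamma[B]$ consist of $B$ and all points adjacent to a point of $B$. If $B$ is a countable union of compact sets, so is $\Gamma[B]$.

**Lemma 2.** *Let $\mu$ be a Borel probability measure on $\mathbb P^s$.*

*a) If $\mu_t\to\mu$ weakly, then $\liminf\alpha(\mu_t)\ge\alpha(\mu)$.*

*b) If $B$ is stable and is a countable union of compact sets, then*

$$\mu(B)+m_r\big(1-\mu(\Gamma[B])\big)\le\alpha(\mu).\tag{3}$$

*In particular, $\alpha(\mu)\ge m_r>0$.*

*Proof.* (a): A compact stable set has a stable open neighborhood $U$, and $\liminf\mu_t(U)\ge\mu(U)$.

(b): Let $S\subseteq\mathbb P$ be Borel and stable. Add to $B$ all points outside $\Gamma[B]$ whose first coordinate lies in a uniformly random rotation of $S$. The resulting set is stable, and its expected measure is $\mu(B)+\sigma(S)(1-\mu(\Gamma[B]))$. □

### 2.2. Do extra coordinates help?

The decomposition in the next proof is taken from [23, 24]. We use it with an arbitrary measure on the first factor.

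**Lemma 3.** *Every Borel probability measure $\mu$ on $\mathbb P^s$ satisfies $\alpha(\mu\otimes\sigma)=\alpha(\mu)$.*

*Proof.* Cylinders over stable sets give one inequality. For the other, let $Z\subseteq\mathbb P^s\times\mathbb P$ be compact and stable, and put

$$B=\{(x,y)\in Z:\ (x,y')\in Z\text{ for some }y'\perp y\},\qquad A=Z\setminus B.$$

The set $B$ is compact and $A$ is a countable union of compact sets, so all sets below are Borel.

Each section $A_x\subseteq\mathbb P$ is stable by definition. Applying (3) to $\sigma$ gives $\sigma(A_x)\le m_r\,\sigma(\Gamma[A_x])$. Each section $B^y\subseteq\mathbb P^s$ is also stable, since adjacent $x,x'\in B^y$ would give adjacent points $(x,y')$ and $(x',y)$ of $Z$.

We claim that $y\in\Gamma[A_x]$ and $x\in\Gamma[B^y]$ cannot both hold. There are four cases.

- If $y\in A_x$ and $x\in B^y$, then $(x,y)\in A\cap B$.
- If $y\in A_x$ and $x$ is adjacent to some $x'\in B^y$, then $Z$ contains a point $(x',y')$ adjacent to $(x,y)\in Z$.
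- If $y\perp y'\in A_x$ and $x\in B^y$, then $(x,y')\in A\cap B$.
- If $y\perp y'\in A_x$ and $x$ is adjacent to some $x'\in B^y$, then $(x,y')$ and $(x',y)$ are adjacent points of $Z$.

Each case is a contradiction. Fubini's theorem and (3) now give

$$(\mu\otimes\sigma)(Z)\le\int\Big(\mu(B^y)+m_r\big(1-\mu(\Gamma[B^y])\big)\Big)\,d\sigma(y)\le\alpha(\mu).\qquad\square$$

## 3. From measures to finite graphs

This section shows that equality in Lemma 2(a) can be reached by configurations. The main task is to find exactly orthogonal pairs in dense sets of lattice points.

### 3.1. Lattices of orthogonal vectors

Let $\ell$ be an odd prime, and put $\zeta=e^{2\pi i/\ell}$ and $s=(\ell-1)/2$. Let $\mathcal O=\mathbb Z[\zeta]\cap\mathbb F$, the ring of integers of $\mathbb Q(\zeta)\cap\mathbb F$. The maps $\zeta\mapsto\zeta^j$, $1\le j\le s$, commute with complex conjugation and embed $\mathcal O$ as a lattice in the algebra $\mathbb K=\mathbb F^s$.

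Put $d=\dim_{\mathbb R}\mathbb K$, and scale Lebesgue measure so that $\mathcal O$ has covolume one. Multiplication by $a\in\mathbb K$ scales volumes by a factor that we denote by $N(a)$. Ideals are always nonzero, and $N\mathfrak a$ is the norm of $\mathfrak a$. Define

$$\varepsilon\equiv\Big(\sum_{\mathfrak a\subsetneq\mathcal O}N\mathfrak a^{-2}\Big)^{1/2},\qquad\eta\equiv3\varepsilon^{1/3}.$$

**Lemma 4.** *As $\ell\to\infty$, we have $\varepsilon\to0$.*

*Proof.* By the splitting law in cyclotomic fields [14], the norm of a prime ideal equals $\ell$ or is congruent to $\pm1$ modulo $\ell$. At most $d\le\ell$ prime ideals share a norm. Hence $\sum_{\mathfrak p}N\mathfrak p^{-2}\le3\ell\sum_{j\ge1}(j\ell-1)^{-2}\to0$. The Euler product gives the result. □

Fix $\ell$ so large that $\eta<1$. Then

$$\sum_{\mathfrak a\subsetneq\mathcal O}N\mathfrak a^{-2}\le\varepsilon,\qquad N\mathfrak a^{-1}\le\varepsilon\quad\text{for every }\mathfrak a\subsetneq\mathcal O.\tag{4}$$

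Implied constants below may depend on $r$, on $\ell$, and on fixed test functions and sets. The coefficients of $\varepsilon$ will be absolute. We use two standard facts [14].

**(N1)** Every nonzero element of a fractional ideal $\mathfrak a$ has length at least $N\mathfrak a^{1/d}$, and some nonzero element has length $O(N\mathfrak a^{1/d})$. By packing, $\mathfrak a\mathcal O^k$ has $O(T^{dk}N\mathfrak a^{-k})$ nonzero points of length $O(T)$.

**(N2)** The ring $\mathcal O$ has $O(X)$ ideals of norm at most $X$.

A vector $x\in\mathbb K^r$ has components $x^{(1)},\dots,x^{(s)}\in\mathbb F^r$. Let $\mathcal U$ be the set of vectors whose components are all nonzero. We write $x\cdot y\in\mathbb K$ for the standard bilinear form.

For $k\in\{1,2\}$, call a tuple $Y=(y_1,\dots,y_k)$ of vectors *independent* if $y_1^{(j)},\dots,y_k^{(j)}$ are linearly independent for each $j$. The map $x\mapsto(x\cdot y_1,\dots,x\cdot y_k)$ is then onto $\mathbb K^k$. Give its kernel $Y^\perp$ the Lebesgue measure for which Fubini's formula holds for this map, and put

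$$Rw(Y)\equiv\int_{Y^\perp}w.$$

Up to a constant, this measure is Euclidean measure divided by the Jacobian $J(Y)$ of the map. The function $J$ is continuous, positive and homogeneous of degree $dk$.

If $Y$ has entries in $\mathcal O$, let $\Lambda_Y=Y^\perp\cap\mathcal O^r$, and let $\iota(Y)$ be the index in $\mathcal O^k$ of the image of $\mathcal O^r$. Then $\Lambda_Y$ has covolume $1/\iota(Y)$, and its Euclidean covolume is a constant times $J(Y)/\iota(Y)$. Write $\lambda_{\min}$ and $\lambda_{\max}$ for the first and last successive minima of a lattice.

Suppose that $Y/T$ stays in a compact set of independent tuples and that $\lambda_{\max}(\Lambda_Y)=o(H)$. For continuous $w$ of compact support, Riemann sums give

$$\sum_{x\in\Lambda_Y}w(x/H)=\iota(Y)\,H^{d(r-k)}T^{-dk}\big(Rw(Y/T)+o(1)\big),\tag{5}$$

uniformly in $Y$. We also use the bound $O(T^D/\text{covolume})$ for the number of points of length $O(T)$ in a Euclidean lattice of rank $D$ with $\lambda_{\max}=O(T)$.

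For a single vector $y$, the index $\iota(y)$ is the norm of the ideal generated by the entries of $y$. We call $y$ *unimodular* if $\iota(y)=1$. The quotient $\operatorname{ht}(y)=J(y)/\iota(y)\ge1$ is the height of the projective point defined by $y$. By Schanuel's theorem [21], there are $O(X^r)$ projective points of height at most $X$.

Finally, $\lambda_{\max}(\Lambda_y)=O(|y|)$. Indeed, $y^\perp$ is spanned by the vectors $b(y_ie_j-y_je_i)$, where $y_i$ denotes an entry of $y$ and $b$ runs through a $\mathbb Z$-basis of $\mathcal O$.

**Lemma 5.** *Let $k\in\{1,2\}$, $r\ge k+2$ and $\tau\ge1$. Apart from a proportion $O(1/\tau)$ of all $k$-tuples in $\mathcal O^r$ of length $O(T)$, every independent tuple $Y$ of that length satisfies*

$$\lambda_{\min}(\Lambda_Y)\ge T^{k/(r-k)}/\tau.$$

*This inequality implies $\lambda_{\max}(\Lambda_Y)=O(\tau^{dr}T^{k/(r-k)})$.*

*Proof.* Put $\rho=T^{k/(r-k)}/\tau\le T$. A nonzero $a\in\mathcal O^r$ with $|a|\le\rho$ has height $O(\rho^d)$. Counting points of $\Lambda_a$ shows that $a$ is orthogonal to a proportion $O(T^{-dk}\operatorname{ht}(a)^{-k})$ of the tuples. Sum over projective points, using Schanuel's bound and partial summation. The total is $O(T^{-dk}\rho^{d(r-k)})=O(1/\tau)$.

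For the last assertion, Minkowski's second theorem gives $\lambda_{\min}^{d(r-k)-1}\lambda_{\max}=O(T^{dk})$. □

### 3.2. Orthogonal pairs between two scales

All limits in this subsection are taken along a sequence of scales with

$$H\to\infty,\qquad T/H\to\infty,\qquad T/H\le(\log H)^{O(1)}.\tag{6}$$

A sequence of functions $h:\mathcal O^r\to[-1,1]$ has *profile* $\bar h$ at scale $H$ if

$$H^{-dr}\sum_xh(x)\phi(x/H)\to\int\bar h\phi\qquad\text{for all }\phi\in C_c(\mathbb K^r).$$

By weak compactness, every sequence has a subsequence with a Borel profile taking values in $[-1,1]$. The profile of a sequence of sets is that of their indicator functions.

Call $y\ne0$ *regular* if it satisfies the inequality of Lemma 5 with $k=1$ and $\tau=\tau_0\equiv H^{1/(10dr)}$. A regular $y$ of length $O(T)$ has $\lambda_{\max}(\Lambda_y)=O(H^{0.61})$, so (5) applies to it. Let $\mathcal Y$ be the set of regular unimodular vectors.

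For $0\le\phi\in C_c(\mathcal U)$ and each ideal $\mathfrak a$,

$$T^{-dr}\sum_{y\in\mathfrak a\mathcal O^r}\phi(y/T)\to N\mathfrak a^{-r}\int\phi.\tag{7}$$

By (N1), the left side is $O(N\mathfrak a^{-r})$ uniformly in $\mathfrak a$. Dominated convergence, (4) and Lemma 5 therefore give

$$\limsup\ T^{-dr}\sum_{y\notin\mathcal Y}\phi(y/T)\le\varepsilon\int\phi.\tag{8}$$

Consider the triples $(x,x',y)$ such that $(x,x')$ is independent, $y\in\mathcal U$, and $x\cdot y=x'\cdot y=0$. They carry a measure $\omega$ with two descriptions:

$$\int\Phi\,d\omega=\int\Big(\int_{y^\perp\times y^\perp}\Phi\Big)dy=\iint\Big(\int_{(x,x')^\perp}\Phi\Big)dx\,dx'.\tag{9}$$

Both expressions compute the fiber measure of the map $(x,x',y)\mapsto(x\cdot y,x'\cdot y)$, which is a submersion in $y$ alone and in $(x,x')$ alone. Dependent pairs are null in $y^\perp\times y^\perp$ because $r\ge3$. By (9), a Lebesgue null set in any one of the three variables is $\omega$-null.

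For nonnegative $w,v\in C_c(\mathcal U)$, let $\omega_{w,v}$ be the finite measure $w(x)w(x')v(y)\,d\omega$.

**Proposition 1.** *Let $h$ have profile $\bar h$ at scale $H$, and put*

$$D(y)\equiv H^{-d(r-1)}T^{d}\sum_{x\in\Lambda_y}h(x)\,w(x/H).$$

*Then*

$$\limsup\ T^{-dr}\sum_{y\in\mathcal Y}v(y/T)\,D(y)^2\le\int\big(8\varepsilon+|\bar h(x)|\big)\,d\omega_{w,v}.\tag{10}$$

*Proof.* Let $I=\int d\omega_{w,v}=\int v\,(Rw)^2$. A *cutoff* is a continuous function $\psi(x,x')\in[0,1]$ with compact support in the set of independent pairs. The number $I_\psi=\int\psi\,d\omega_{w,v}$ can be made arbitrarily close to $I$.

We treat $r\ge4$ here and $r=3$ in Appendix A. Let $\Sigma(h)$ be the normalized sum in (10), extended to all $y\in\mathcal O^r$. This can only increase it. Expanding the square gives

$$\Sigma(h)=H^{-2dr}\sum_{x,x'}h(x)h(x')\,w(x/H)w(x'/H)\,\mathcal N(x,x'),$$

$$\mathcal N(x,x')\equiv H^{2d}T^{-d(r-2)}\sum_{y:\ x\cdot y=x'\cdot y=0}v(y/T).$$

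We bound the total mass of $\mathcal N$ from above and most of its values from below.

First take $h\equiv1$, and let $y/T$ lie in the support of $v$. Counting points of length $O(T)$ in $\Lambda_y$ gives

$$D(y)=O\big(\iota(y)(T/H)^{d(r-1)}\big).$$

The mean of $\iota(y)^{5/2}$ is $O(\sum_{\mathfrak a}N\mathfrak a^{5/2-r})=O(1)$. By Hölder's inequality and Lemma 5, the irregular $y$ contribute $O\big((T/H)^{2dr}\tau_0^{-1/5}\big)=o(1)$ to $\Sigma(1)$.

For regular $y$, we have $D(y)=\iota(y)(Rw(y/T)+o(1))$. Also $\iota(y)^2$ is at most the sum of $N\mathfrak a^2$ over the ideals with $y\in\mathfrak a\mathcal O^r$. Thus (7) and (4) give

$$\limsup\Sigma(1)\le\sum_{\mathfrak a}N\mathfrak a^{2-r}\,I\le(1+\varepsilon)I.$$

Next apply Lemma 5 to pairs of length $O(H)$, with $\tau=(T/H)^{1/(2dr)}$. Outside a vanishing proportion of pairs, $\lambda_{\max}(\Lambda_{(x,x')})=o(T)$. Fix a cutoff $\psi$, and define the bounded function

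$$\mathcal M(x,x')\equiv(\psi\,Rv)(x/H,x'/H).$$

Use (5) with the two scales exchanged. Since $\mathcal N\ge0$ and $\iota\ge1$, we obtain $\mathcal N\ge\mathcal M-o(1)$ outside a vanishing proportion of pairs.

Sum with the weights $H^{-2dr}w(x/H)w(x'/H)$. The negative part of $\mathcal N-\mathcal M$ has sum $o(1)$, and $\mathcal M$ has sum $I_\psi+o(1)$ by (9). Hence $|\mathcal N-\mathcal M|$ has sum at most $(1+\varepsilon)I-I_\psi+o(1)$.

If $\mathcal N$ is replaced by $\mathcal M$ in $\Sigma(h)$, the result tends to $\int\bar h(x)\bar h(x')\psi\,d\omega_{w,v}$. This follows by approximating $\psi\,Rv$ uniformly by finite sums of products. Therefore

$$\limsup\Sigma(h)\le\int|\bar h(x)|\,d\omega_{w,v}+\varepsilon I+(I-I_\psi).$$

Let $I_\psi\to I$. □

The last step of the next proof is a density point argument of the kind used by Falconer [7].

**Proposition 2.** *Let $A,B\subseteq\mathcal O^r$ have profiles $g$ and $g'$ at scales $H$ and $T$, respectively, both vanishing outside a compact subset of $\mathcal U$. Suppose that $x\cdot y\ne0$ for all $x\in A$ and $y\in B$. Then $x\cdot y\neq0$ whenever $x$ is a density point of $U=\{g\ge\eta\}$ and $y$ is a density point of $U'=\{g'\ge\eta\}$.*

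*Proof.* Let $\tilde g$ be continuous with values in $[0,1]$, and apply Proposition 1 to $h(x)=1_A(x)-\tilde g(x/H)$. For $y\in B\cap\mathcal Y$, the lattice $\Lambda_y$ misses $A$. Hence $D(y)=-R(\tilde gw)(y/T)+o(1)$ by (5). Keeping only these $y$ in (10) and using (8), we get

$$\int\big(g'(y)-\varepsilon\big)\tilde g(x)\tilde g(x')\,d\omega_{w,v}\le\int\big(8\varepsilon+|g-\tilde g|(x)\big)\,d\omega_{w,v}.$$

Let $\tilde g\to g$, $w\to1_U$ and $v\to1_{U'}$ boundedly and almost everywhere, with supports in a fixed compact subset of $\mathcal U$. Dominated convergence gives

$$\big((\eta-\varepsilon)\eta^2-8\varepsilon\big)\int_{U'}(R1_U)^2\le0.$$

The first factor is positive because $\eta^3=27\varepsilon$. Thus $R1_U=0$ almost everywhere on $U'$. Equivalently, $\nu(U\times U')=0$, where $\nu$ is the fiber measure on $\{(x,y)\in\mathcal U^2:x\cdot y=0\}$.

Suppose that two density points satisfy $x\cdot y=0$, and let $C,C'$ be the balls of radius $\rho$ around them. The measure $\nu$ is smooth and positive on a manifold of dimension $d(2r-1)$. So $\nu(C\times C')\ge c\rho^{d(2r-1)}$ for some $c>0$ and all small $\rho$. On the other hand,

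$$\nu\big((C\setminus U)\times C'\big)=O\big(\operatorname{vol}(C\setminus U)\,\rho^{d(r-1)}\big)=o(\rho^{d(2r-1)}),$$

and the same holds for $C\times(C'\setminus U')$. Hence $\nu(U\times U')>0$, a contradiction. □

### 3.3. The main theorem

**Theorem 1.** *Let $r\ge3$, and let $\mu$ be a Borel probability measure on the lines of $\mathbb R^r$ or $\mathbb C^r$. There is a sequence of configurations whose distributions converge weakly to $\mu$ and whose orthogonality graphs $G_t$ satisfy*

$$\alpha(G_t)/|V(G_t)|\to\alpha(\mu).$$

*Proof.* By Lemma 2(a), it suffices to find, in each weak neighborhood of $\mu$, finitely supported measures whose value of $\alpha$ exceeds $\alpha(\mu)$ by arbitrarily little. Their weights can then be normalized and made rational, because $\alpha$ is Lipschitz in total variation.

We may assume that $\mu$ has a continuous density $p$ with respect to $\sigma$. Indeed, average the rotations of $\mu$ against a continuous density concentrated near the identity. This gives such a measure close to $\mu$, and it does not increase $\alpha$, which is convex and invariant under rotations.

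Fix $\ell$ as above and an integer $L\ge2$. Let

$$\Omega=\{x\in\mathbb K^r:\ 1\le\|x^{(i)}\|\le2\text{ for }i=1,\dots,s\}.$$

For $j=1,\dots,L$, put $H_j=t(\log t)^j$ and $V_j=\mathcal O^r\cap H_j\Omega$. Write $[x^{(1)}]$ for the line spanned by $x^{(1)}$. Define $\mu_t$ by placing, for each $j$ and each $x\in V_j$, the mass $p([x^{(1)}])/(L|V_j|)$ at $[x^{(1)}]$.

Let $\tilde\mu$ be the probability measure on $\Omega$ with density proportional to $p([x^{(1)}])$. Its image under the natural map $\Omega\to\mathbb P^s$ is $\mu^*=\mu\otimes\sigma^{\otimes(s-1)}$. In particular, $\mu_t\to\mu$ weakly as $t\to\infty$.

Choose stable sets $S_t\subseteq\mathbb P$ with $\mu_t(S_t)=\alpha(\mu_t)$, and put $A_j=\{x\in V_j:[x^{(1)}]\in S_t\}$. Pass to a subsequence along which $\alpha(\mu_t)$ tends to its upper limit and each $A_j$ has a profile $g_j\le1_\Omega$ at scale $H_j$. With $U_j=\{g_j\ge\eta\}$, we have

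$$\lim\alpha(\mu_t)=\frac1L\sum_j\int g_j\,d\tilde\mu\le\eta+\frac1L\sum_j\tilde\mu(U_j).$$

Let $C_j\subseteq U_j$ be a compact set of density points of $U_j$, and let $Z_j$ be its image in $\mathbb P^s$. For $i<j$, the scales $H_i,H_j$ satisfy (6). Since $S_t$ is stable, $x\cdot\bar y\ne0$ for all $x\in A_i$ and $y\in A_j$. Apply Proposition 2 to $A_i$ and the complex conjugate of $A_j$. It shows that no point of $Z_i$ is adjacent to a point of $Z_j$.

Let $Z$ be the set of points that lie in at least two of the $Z_j$. Any two points of $Z$ lie in sets $Z_i$ and $Z_j$ with $i\ne j$, so $Z$ is stable. Repeated use of Lemma 3 gives $\mu^*(Z)\le\alpha(\mu)$. Therefore

$$\frac1L\sum_j\tilde\mu(C_j)\le\frac1L\sum_j\mu^*(Z_j)\le\frac1L+\mu^*(Z)\le\frac1L+\alpha(\mu).$$

By the Lebesgue density theorem, $\tilde\mu(C_j)$ can be taken arbitrarily close to $\tilde\mu(U_j)$. Thus $\limsup\alpha(\mu_t)\le\alpha(\mu)+\eta+1/L$. By Lemma 4, the last two terms are as small as we wish when $\ell$ and $L$ are large. □

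## 4. The worst-case ratio

### 4.1. Rounding feasible and nearly feasible points

Let $e_1$ be the first coordinate vector of $\mathbb F^r$. A *rounding rule with ratio $\kappa$* consists of finitely many compact stable sets $A_j\subseteq\mathbb P$ and probabilities $\pi_j$, with sum one, such that

$$\sum_{j:\,u\in A_j}\pi_j\ge|\langle u,e_1\rangle|^2/\kappa\qquad\text{for all }u\in\mathbb P.\tag{11}$$

To apply the rule to $z$, rotate the vectors so that $\sum_iz^i$ is a multiple of $e_1$. Then return the largest of the sets $S_j=\{i:z^i\ne0,\ [z^i]\in A_j\}$. The edges of $G$ are never examined.

Raghavendra and Steurer [18] matched rounding rules with worst-case instances for the Grothendieck constant. Theorem 1 allows such a matching under exact orthogonality constraints at a fixed rank.

**Theorem 2.** *For every $r\ge3$, the following statements hold:*

*a) for each rule with ratio $\kappa$, there is $\gamma>0$, independent of $G$, such that the rule returns a stable set of size at least $f(z)/\kappa$ whenever*

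$$\sum_i\|z^i\|^2=1,\qquad|\langle z^i,z^j\rangle|\le\gamma\|z^i\|\,\|z^j\|\quad\forall\,(i,j)\in E;$$

*b) the infimum of the ratios of rounding rules is $\kappa_r$;*

*c) there is an algorithm that computes $\kappa_r$ to any prescribed accuracy.*

*Proof.* (a): By compactness, we can choose $\gamma>0$ smaller than every $|\langle u,u'\rangle|$ with $u,u'$ in a common $A_j$. Each $S_j$ is then stable. By (11) and Lemma 1(a), $\sum_j\pi_j|S_j|\ge f(z)/\kappa$.

(b): By (a), every ratio is at least $\kappa_r$. Covering $\mathbb P$ by small balls gives a rule, so $\kappa_r$ is finite.

Let $\kappa>\kappa_r$ and $g(u)=|\langle u,e_1\rangle|^2$. Let $\mathcal C$ be the convex hull of the continuous functions $\mathbb P\to[0,1]$ with stable support. If some $\phi=\sum_j\pi_j\phi_j\in\mathcal C$ satisfies $\kappa\phi>g$ everywhere, then the supports of the $\phi_j$ form a rule with ratio $\kappa$.

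Otherwise, separate the convex set $\kappa\mathcal C-g$ from the open cone of strictly positive functions. This gives a probability measure $\mu$ with $\kappa\int\phi\,d\mu\le\int g\,d\mu$ for all $\phi\in\mathcal C$. The indicator of a compact stable set lies below a member of $\mathcal C$, so $\kappa\,\alpha(\mu)\le\int g\,d\mu$. Theorem 1 and Lemma 1(b) then yield $\kappa_r\ge\int g\,d\mu/\alpha(\mu)\ge\kappa$, a contradiction.

(c): After an arbitrarily small increase in its ratio, a rule can be replaced by one with rational probabilities whose sets are finite unions of closed balls with rational data. The validity of such a rule is decidable by quantifier elimination over the reals. So is any comparison of $\alpha_r(G)$ with a rational number. Enumerating rules and graphs gives upper and lower bounds on $\kappa_r$, and by (b) both converge to it. □

### 4.2. How large is the ratio?

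For $a\in\mathbb P$, the cap $\{u:|\langle u,a\rangle|^2>1/2\}$ is stable by Bessel's inequality. Let $\delta_r$ be its measure. We write $\chi_f(G)$ for the fractional chromatic number, the least total weight of stable sets that cover each vertex with weight at least one.

**Theorem 3.** *Let $r\ge3$.*

*a) As $G$ ranges over the orthogonality graphs of configurations in $\mathbb F^r$,*

$$\inf_G\frac{\alpha(G)}{|V(G)|}=m_r,\qquad\sup_G\chi_f(G)=\frac1{m_r}.$$

*b) We have $\dfrac1{r\,m_r}\le\kappa_r\le\dfrac2{r\,\delta_r}$.*

*Proof.* (a): A random rotation of a Borel stable set $S$ contains each line with probability $\sigma(S)$. Hence $|V(G)|/\alpha(G)\le\chi_f(G)\le1/m_r$. Theorem 1 with $\mu=\sigma$ shows that the left side can approach $1/m_r$.

(b): Since $\int|\langle u,c\rangle|^2d\sigma(u)=1/r$ for a unit vector $c$, the same graphs and Lemma 1(b) give the lower bound.

For the upper bound, let $z$ be feasible and take $c$ as in Lemma 1(a). Choose a cap whose center $a$ has density $r|\langle a,c\rangle|^2$. It contains a given line $u$ with probability $r\,c^*Mc$, where $M$ is the integral of $aa^*$ over the cap centered at $u$. The matrix $M$ is positive semidefinite. By symmetry, $u$ is an eigenvector of $M$, with eigenvalue at least $\delta_r/2$. The probability is therefore at least $(r\delta_r/2)|\langle u,c\rangle|^2$, and the expected size of the selected stable set is at least $r\delta_rf(z)/2$. □

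The double cap theorem states that $m_r=\delta_r$ for all $r\ge3$. See [12] for $\mathbb F=\mathbb R$ and [17] for $\mathbb F=\mathbb C$. Direct integration gives $\delta_r=2^{1-r}$ in the complex case. In the real case,

$$\delta_3=1-\frac1{\sqrt2},\qquad\delta_4=\frac12-\frac1\pi,\qquad\delta_r\sim\sqrt{\frac8{\pi r}}\;2^{-r/2}.$$

Combining the double cap theorem with Theorem 3 gives the following.

**Corollary 1.** *For $r\ge3$, the fractional chromatic numbers of finite orthogonality graphs in $\mathbb F^r$ have supremum $1/\delta_r$, and $1\le r\delta_r\kappa_r\le2$. In particular:*

*a) over $\mathbb R$, the supremum is $2+\sqrt2$ when $r=3$, and $\kappa_r=\Theta(2^{r/2}/\sqrt r)$;*

*b) over $\mathbb C$, the supremum is $2^{r-1}$, and $2^{r-1}/r\le\kappa_r\le2^r/r$.*

The same graphs show that the ratio of the least eigenvalue of $\sum_iu^i(u^i)^*$ to $\alpha(G)$ has supremum exactly $1/(r\delta_r)$, since that eigenvalue is at most $n/r$. For the noncontextuality inequalities of [4] with rank-one projectors, the supremum of the state-independent violation in $\mathbb C^r$ is thus the factor $2^{r-1}/r$.

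For the real rank-three problem raised in [3], the upper bound is easily sharpened. Give the center of the cap the density $5\langle a,c\rangle^4$, and put $t=\langle u,c\rangle^2$. The cap contains $u$ with probability

$$5\int_{1/\sqrt2}^1\Big(b^4t^2+3b^2(1-b^2)\,t(1-t)+\tfrac38(1-b^2)^2(1-t)^2\Big)db.$$

This is at least $0.8232\,t^2+0.7625\,t(1-t)+0.0498\,(1-t)^2$. That expression is at least $0.81\,t$, because $0.0475^2<4(0.0132)(0.0498)$. Together with Corollary 1, this gives

$$1.138<\frac{2+\sqrt2}{3}\le\kappa_3<1.235.$$

The pentagon, whose ratio is $\sqrt5/2=1.118\ldots$, is therefore not the worst graph at rank three.

## 5. Final remarks

At every rank $r\ge3$, the worst ratio over finite graphs is the value of an extremal problem for measurable sets. Three questions remain open.

First, what is $\kappa_r$ exactly? Theorem 2 reduces this to a minimax problem on $\mathbb P$, which we have not solved even for $r=3$. Second, how many vertices does a nearly extremal graph need? Our use of profiles and density points gives no bound. Third, is there an analogue of Theorem 1 for the ordinary chromatic number? Lemma 3 controls only the weight of a single stable set, so the Galois conjugates would need a different treatment.

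## A. Proof of Proposition 1 for rank three

When $r=3$, two independent vectors determine the line of a common neighbor, and most pairs have no common neighbor of length $O(T)$. We describe the remaining pairs by congruences. Put $Q=H^2/T$, so that $Q\to\infty$ and $Q/H\to0$. The factor $H^{2d}T^{-d}$ in (5) equals $Q^d$.

**Lemma 6.** *Uniformly for $y\in\mathcal Y$ with $y/T$ in the support of $v$, the sum of $w(x/H)$ over the vectors $x\in\Lambda_y$ that are not unimodular is at most $Q^d\big(\varepsilon Rw(y/T)+o(1)\big)$.*

*Proof.* Since $y$ is unimodular, $\mathcal O^3=\Lambda_y\oplus\mathcal Oa$ for some $a$. Hence each such $x$ lies in $\mathfrak p\Lambda_y$ for a prime ideal $\mathfrak p$, and $\mathfrak p\Lambda_y$ has index $N\mathfrak p^2$ in $\Lambda_y$.

If $N\mathfrak p\le H^{1/3}$, then $\lambda_{\max}(\mathfrak p\Lambda_y)\le N\mathfrak p\cdot\lambda_{\max}(\Lambda_y)=o(H)$. As in (5), this sublattice contributes $N\mathfrak p^{-2}Q^d(Rw(y/T)+o(1))$, uniformly in $\mathfrak p$. By (4), these terms sum to at most the stated bound.

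Now let $\mathfrak p$ be any prime ideal and $0\ne x\in\mathfrak p\Lambda_y$. Then $\mathfrak p^{-1}x\subseteq\Lambda_y$. By (N1), $|x|$ is at least a constant times $N\mathfrak p^{1/d}\lambda_{\min}(\Lambda_y)$. By packing and regularity, $\mathfrak p\Lambda_y$ has $O(\tau_0^{2d}Q^dN\mathfrak p^{-2})$ nonzero points of length $O(H)$. By (N2), the primes with $N\mathfrak p>H^{1/3}$ contribute $O(\tau_0^{2d}H^{-1/3}Q^d)=o(Q^d)$. □

Let $\mathcal O^\vee$ be the dual of $\mathcal O$ under the trace form. It is a fractional ideal, and the characters of $\mathcal O^3$ are indexed by $\xi\in(\mathbb K/\mathcal O^\vee)^3$. For a fixed cube $C\subset\mathbb K^3$ and $0\ne q\in\mathcal O$, put

$$\hat h_C(\xi)=\frac1{H^{3d}\operatorname{vol}C}\sum_{x\in\mathcal O^3\cap HC}h(x)e^{2\pi i\operatorname{Tr}(\xi\cdot x)},\qquad S_C(q)=\sum_{\xi:\ q\xi=0}|\hat h_C(\xi)|^2.$$

Let $\bar h_C$ be the mean of $\bar h$ on $C$.

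We use the multidimensional large sieve [11] in the following form. If a finite set $\Xi$ has at most $B$ points in every ball of radius $1/H$, then $\sum_{\xi\in\Xi}|\hat h_C(\xi)|^2=O(B)$. This follows from the usual statement for $1/H$-separated sets by splitting $\Xi$ into $O(B)$ such sets.

**Lemma 7.** *Let $\Delta\subset\mathbb K$ be a fixed compact cube of invertible elements. The mean of $S_C(q)$ over $q\in\mathcal O\cap Q\Delta$ is at most $\bar h_C^2+\varepsilon+o(1)$.*

*Proof.* Call the annihilator in $\mathcal O$ of a torsion point its *denominator*. Let $W_{\mathfrak d}$ be the sum of $|\hat h_C(\xi)|^2$ over the points with denominator $\mathfrak d$. Let $p_{\mathfrak d}$ be the proportion of the $q$ that lie in $\mathfrak d$. The mean in question is $\sum_{\mathfrak d}p_{\mathfrak d}W_{\mathfrak d}$.

Fix $X_0$. The finitely many characters with $N\mathfrak d\le X_0$ are asymptotically orthonormal on $HC$, so their total weight is at most $1+o(1)$. Moreover, $W_{\mathcal O}\to\bar h_C^2$ and $p_{\mathfrak d}\to1/N\mathfrak d$. By (4), these terms contribute at most $\bar h_C^2+\varepsilon+o(1)$.

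In general, (N1) gives $p_{\mathfrak d}=O(1/N\mathfrak d)$, and $p_{\mathfrak d}=0$ unless $N\mathfrak d=O(Q^d)$. We claim that

$$\sum_{N\mathfrak d\le X}W_{\mathfrak d}=O(1+X^2/H^d)\qquad\text{for }X=O(Q^d).\tag{12}$$

Given (12), summation over dyadic ranges bounds the remaining terms by $O(1/X_0+(Q/H)^d)$. The lemma then follows by letting $X_0\to\infty$.

To prove (12), we count the points in a ball of radius $1/H$ whose denominators have norm at most $X$. By (N1), distinct points of $\mathbb K/\mathcal O^\vee$ annihilated by $\mathfrak a$ are at least a constant times $N\mathfrak a^{-1/d}$ apart. Since $X=o(H^d)$, the ball contains at most one point with any given denominator.

Fix one of the three coordinates. List its distinct values among these points as $\beta_1,\dots,\beta_k$, with denominator norms $Y_1\le\dots\le Y_k\le X$. Any two of the first $j$ values are annihilated by the product of their denominators, so they are at least a constant times $Y_j^{-2/d}$ apart. For $j\ge2$, packing gives $j=O(Y_j^2/H^d)$.

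If a point has the coordinate $\beta_j$, its denominator is a multiple of that of $\beta_j$. By (N2), there are $O(X/Y_j)$ such points. The number of points whose coordinate differs from $\beta_1$ is thus zero if $k=1$, and otherwise

$$O\Big(\sum_{j=2}^k\frac{X}{\sqrt{jH^d}}\Big)=O\big(X\sqrt{k/H^d}\,\big)=O(X^2/H^d).$$

At most one point takes the first listed value in all three coordinates. The large sieve now gives (12). □

*Proof of Proposition 1 for $r=3$.* Fix a cutoff $\psi$, evaluated at $(x/H,x'/H)$ in the sums below. Give a triple $(x,x',y)$ of vectors in $\mathcal O^3$ the weight

$$W=Q^dH^{-6d}\,w(x/H)\,w(x'/H)\,v(y/T).$$

Let $\chi(x,x',q)$ be the number of units $\lambda$ of $\mathcal O/q\mathcal O$ with $x'\equiv\lambda x\pmod q$. Define three nonnegative functions on triples, each equal to zero outside the stated case:

- $P_1=W$ if $y\in\mathcal Y$ and $x,x'\in\Lambda_y$;
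- $P_0=\psi P_1$ if $x$ and $x'$ are unimodular;
- $P_2=\psi W\chi(x,x',q)$ if $x\times x'=qy\ne0$ with $q\in\mathcal O$.

The normalized sum in (10) equals $\sum h(x)h(x')P_1$. We first bound the corresponding sum for $P_2$, and then compare $P_1$ with $P_2$.

Fix cubes $C,C'\subset\mathbb K^3$. For $b\in(\mathcal O/q\mathcal O)^3$, let $\pi(b)$ and $\pi'(b)$ be the sums of $h$ over the class $b$ in $HC$ and $HC'$. Multiplication by a unit permutes the classes, and there are at most $N(q)$ units. The Cauchy–Schwarz inequality and Parseval's identity give

$$\Big|\sum_{x\in HC,\ x'\in HC'}h(x)h(x')\chi(x,x',q)\Big|\le N(q)\,\|\pi\|_2\|\pi'\|_2\le\frac{H^{6d}\operatorname{vol}C\operatorname{vol}C'}{N(q)^2}\cdot\frac{S_C(q)+S_{C'}(q)}2.$$

Sum over $q\in\mathcal O\cap Q\Delta$ and multiply by $Q^dH^{-6d}$. By Lemma 7, the upper limit is at most

$$\operatorname{vol}(C\times C'\times\Delta)\ \max_{q\in\Delta}N(q)^{-2}\ \Big(\varepsilon+\tfrac12\big(\bar h_C^2+\bar h_{C'}^2\big)\Big).\tag{13}$$

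We next express $\omega$ in these variables. For an independent pair $(x,x')$, choose $a\in\mathbb K^3$ with $a\cdot(x\times x')=1$. The map $y\mapsto(x\cdot y,x'\cdot y,a\cdot y)$ has determinant one. Hence the measure on $(x,x')^\perp=\{t(x\times x'):t\in\mathbb K\}$ is $dt$. With $t=1/q$, formula (9) becomes $d\omega=N(q)^{-2}\,dx\,dx'\,dq$.

The function $\psi(x,x')w(x)w(x')v((x\times x')/q)$ is continuous, with compact support in the region where $q$ is invertible. Approximate it uniformly by nonnegative step functions on products of small cubes. The approximation error is controlled by (13) with $h\equiv1$. Since $\bar h_C^2$ is at most the mean of $|\bar h|$ on $C$, and $\omega_{w,v}$ is symmetric in $x$ and $x'$, estimate (13) yields

$$\limsup\Big|\sum h(x)h(x')P_2\Big|\le\int\big(\varepsilon+|\bar h(x)|\big)\,d\omega_{w,v}.\tag{14}$$

Taking $h\equiv1$ gives $\sum P_2\le(1+\varepsilon)I+o(1)$.

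Clearly $P_0\le P_1$. We check that $P_0\le P_2$ as well. If $P_0>0$, then $x\times x'=qy$ for some nonzero $q$ in the field of fractions. Since $y$ is unimodular, $q\in\mathcal O$. Choose $a\in\mathcal O^3$ with $a\cdot x=1$. The identity

$$a\times(x\times x')=(a\cdot x')x-x'$$

gives $x'\equiv\lambda x\pmod q$ with $\lambda=a\cdot x'$. Since $x'$ is unimodular, $\lambda$ is a unit modulo $q$. Hence $\chi(x,x',q)\ge1$.

By (5), $\sum P_1\le I+o(1)$. Riemann sums on $\Lambda_y\times\Lambda_y$ and (8) give $\sum\psi P_1\ge(1-\varepsilon)I_\psi-o(1)$. By Lemma 6, requiring $x$ and $x'$ to be unimodular removes at most $2\varepsilon I+o(1)$. Thus $\sum P_0\ge I_\psi-3\varepsilon I-o(1)$, and

$$\sum|P_1-P_2|\le\sum P_1+\sum P_2-2\sum P_0\le7\varepsilon I+2(I-I_\psi)+o(1).$$

Combining this with (14) and letting $I_\psi\to I$ proves (10). □

## References

1. Akhiiarov, A., Koshelev, M., Kupavskii, A., Raigorodskii, A.: A polynomial method over formal power series. arXiv:2610.39460
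2. Bekker, B., Kuryatnikova, O., de Oliveira Filho, F.M., Vera, J.C.: Optimization hierarchies for distance-avoiding sets in compact spaces. arXiv:2304.05429
3. Burer, S., Monteiro, R.D.C., Zhang, Y.: Maximum stable set formulations and heuristics based on continuous optimization. Math. Program. **94**, 137–166 (2002)
4. Cabello, A., Severini, S., Winter, A.: Graph-theoretic approach to quantum correlations. Phys. Rev. Lett. **112**, 040401 (2014)
5. Czifra, D., Dúcz, Á., Matolcsi, M., Varga, D., Zsámboki, P.: Improved bounds for the double cap conjecture. arXiv:2605.28709
6. Davies, J.: Measurable obstructions for unmeasurable colourings. arXiv:2610.12301
7. Falconer, K.J.: The realization of distances in measurable subsets covering $\mathbb R^n$. J. Combin. Theory Ser. A **31**, 184–189 (1981)
8. Feige, U., Schechtman, G.: On the optimality of the random hyperplane rounding technique for MAX CUT. Random Structures Algorithms **20**, 403–440 (2002)
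9. Frankl, P., Wilson, R.M.: Intersection theorems with geometric consequences. Combinatorica **1**, 357–368 (1981)
10. Godsil, C.D., Zaks, J.: Colouring the sphere. Research Report CORR 88-12, University of Waterloo, 1988
11. Huxley, M.N.: The large sieve inequality for algebraic number fields. Mathematika **15**, 178–187 (1968)
12. Ibiapina, A., Gomes, C., Pio, A., Belo, S., Ferreira, E.: An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture. arXiv:2610.27523
13. Kalai, G.: Some old and new problems in combinatorial geometry I: around Borsuk's problem. In: *Surveys in Combinatorics 2015*. Cambridge University Press, 2015
14. Lang, S.: *Algebraic Number Theory*, 2nd edn. Springer, 1994
15. Liu, Z., Ma, B., Zhang, J.: The Grothendieck landscape for a class of SDPs. arXiv:2612.40367
16. Lovász, L.: On the Shannon capacity of a graph. IEEE Trans. Inf. Theory **25**, 1–7 (1979)
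17. Lower bounds for Borsuk numbers from complex and quaternionic projective caps. Preprint, arXiv:2612.36563
18. Raghavendra, P., Steurer, D.: Towards computing the Grothendieck constant. In: *Proc. 20th ACM–SIAM Symposium on Discrete Algorithms*, 2009
19. Raigorodskii, A.M.: On a bound in Borsuk's problem. Russian Math. Surveys **54**, 453–454 (1999)
20. Ray, M., Boddu, N.G., Bharti, K., Kwek, L.-C., Cabello, A.: Graph-theoretic approach to dimension witnessing. arXiv:2007.10746
21. Schanuel, S.H.: Heights in number fields. Bull. Soc. Math. France **107**, 433–449 (1979)
22. Witsenhausen, H.S.: Spherical sets without orthogonal point pairs. Amer. Math. Monthly **81**, 1101–1102 (1974)
23. Zhang, H.: Independent sets in direct products of vertex-transitive graphs. J. Combin. Theory Ser. B **102**, 832–838 (2012)
24. Zhu, X.: The fractional version of Hedetniemi's conjecture is true. European J. Combin. **32**, 1168–1175 (2011)
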